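# Primal-Dual Interior Point Methods with Wide Neighborhoods and Infinitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tunçel's potential function, whose barrier term is $\log\min_j x_js_j$, was prompted by Powell's example of the failure of Karmarkar's algorithm with infinitely many constraints. We ask whether this function and the associated wide-neighborhood algorithms do survive infinitely many constraints. We assume continuous data and a bounded feasible region with a Slater point. The function is a barrier exactly when the reciprocal of every boundary slack has infinite integral. The same condition is necessary and sufficient for the algorithms to have uniform iteration bounds for all objectives and neighborhood widths.

We then consider smooth non-degenerate problems indexed by $d$-dimensional tori, with a fixed centering parameter $\gamma$ and steps capped below $4\gamma$. For $d=1$, which includes Powell's example, the duality gap converges linearly, uniformly over all fine regular discretizations. For $d=2$ the gap of the semi-infinite problem converges, but never linearly, and the worst case takes $\exp(\Theta(1/\epsilon))$ iterations. For $d\ge3$ no choice of centering parameters and step sizes drives it to zero.

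**Keywords:** Semi-infinite programming, interior point methods, potential function, mesh independence.

## 1 Introduction

Powell [Po90] optimized a linear function over the unit disc, described by all of its tangents, and found that Karmarkar's algorithm can converge to a non-optimal point. He later showed that with $n$ constraints it can take $\Omega(n)$ iterations [Po93]. Todd [To94] studied which interior point methods extend naturally to semi-infinite programs. Tunçel and Todd [TT96] studied the limits of directions, potential functions and central paths, and for some subclasses of problems they bounded the number of iterations in terms of smoothness and accuracy. The dependence on $n$ can be removed, or nearly removed, by changing the barrier (Vaidya [Va96], Lee and Sidford [LS19]). Related work in function space includes [UU09] for control constraints and [Sc09] for state constraints.

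Powell's example is also the origin of the potential function of Tunçel [Tu92]. He observed that $\int\log s$ need not be a barrier, replaced it by the logarithm of a minimum, and used the resulting function to choose steps in the wide-neighborhood algorithm of [KMY89] and [MTY93]. His iteration bound is $O(n\log(1/\epsilon))$, which says nothing as $n\to\infty$. Whether the new function does the job that motivated it seems not to have been examined.

In this paper we answer that question for the unmodified algorithms, which are set up in section 2. In section 3 we determine when the potential function is a barrier. In section 4 we show that the same condition characterizes uniform iteration bounds, and we derive bounds independent of $n$ for smooth index sets of dimension $d\le2$. Section 5 contains the main result, which classifies smooth non-degenerate problems by $d$. For $d=1$, with steps capped below $4\gamma$ and a starting point of bounded gap and bounded products, it gives $O(\log(1/\epsilon))$ iterations. The constant depends on the data but not on $n$. To our knowledge, no such bound was known for these algorithms, even on Powell's example. Section 6 gives lower bounds.

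The threshold $d\le2$ for the divergence of $\int 1/s$ is not new. It governs the existence of maximum entropy spectral densities, which are in effect central points; see Lang and McClellan [LM82], Borwein and Lewis [BL93], and [RKL16, Corollary 2.3]. What we add is the behavior of the algorithms.

## 2 Generic Primal-Dual Algorithm with a Continuum of Constraints

Let $T$ be a compact metric space and $\lambda$ a probability measure with support $T$. Integrals and norms are taken with respect to $\lambda$. For continuous $a:T\to\mathbb R^m$ and $c:T\to\mathbb R$, and for $b\ne0$, consider

$$\text{(P)}\quad \min\Big\{\int cx:\ \int ax=b,\ x\ge0\Big\},\qquad \text{(D)}\quad \max\{b^Ty:\ s_y:=c-a^Ty\ge0\}.$$

We assume that the feasible set $K$ of (D) is bounded and that some $s_y$ is positive. Everything below is invariant under translating $y$ and rescaling the constraints, so we take $c\equiv1$ except in section 6. Then $\max_t a(t)^Ty>0$ for all $y\neq0$, and the optimal value $z^*$ of (D) is positive.

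Let $\mathcal F_o$ be the set of feasible pairs $(x,s)$, $s=s_y$, of positive continuous functions. It is nonempty, because the convex cone $\{\int ax:x>0\}$ lies in no half-space. We write

$$\mu:=\int xs,\qquad w:=xs/\mu,\qquad \delta:=\min s,\qquad M:=\max xs.$$

Thus $\mu$ is the duality gap, $\int w=1$, and

$$z^*\le\int x=b^Ty+\mu\le z^*+\mu. \tag{1}$$

For $\beta\in(0,1)$ put $\ell:=1-\beta$ and $R:=1+1/\ell$. The wide neighborhood and Tunçel's potential function, for $q>0$, are

$$\mathcal N=\mathcal N_\infty^-(\beta):=\{(x,s)\in\mathcal F_o:w\ge\ell\},\qquad \psi_q:=(q+1)\log\mu-\log\min xs=q\log\mu-\log\min w .$$

If $\lambda$ is uniform on $n$ points, then $x/n$ is the usual primal vector and these are the objects of [Tu92], up to an additive constant in $\psi_q$.

Given $\gamma\in[0,1]$, the search direction is the unique solution of

$$\int a\,dx=0,\qquad ds=-a^Tdy,\qquad s\,dx+x\,ds=\gamma\mu-xs. \tag{2}$$

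Put $u:=dx/x$, $v:=ds/s$ and $V:=\max|v|$. Then

$$u+v=\gamma/w-1,\qquad \int wuv=0. \tag{3}$$

After a step of size $\alpha$ we have, with $\theta:=1-\alpha(1-\gamma)$,

$$\mu^+=\theta\mu,\qquad \theta w^+=(1-\alpha)w+\alpha\gamma+\alpha^2wuv. \tag{4}$$

The *generic algorithm* starts in $\mathcal N$ and chooses any $\gamma_k,\alpha_k\in[0,1]$ that keep the next iterate in $\mathcal N$. We study three instances of it, each with a fixed $\gamma\in(0,1)$ and a cap $\bar\alpha\in(0,1]$.

- **Algorithm I** takes $\alpha=\min\{\bar\alpha,\ \beta\gamma/\max(-wuv)\}$. By (4), it stays in $\mathcal N$.
- **Algorithm II** minimizes $\psi_q$ over the steps $\alpha\le\bar\alpha$ that stay in $\mathcal N$.
- **Algorithm III** takes the largest such step.

The first two are the algorithms of Theorems 4.1 and 4.2 of [Tu92]. The third is the usual long-step method. Some results will assume $\bar\alpha<4\gamma$, which is no restriction when $\gamma>1/4$.

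A starting point in $\mathcal N$ is *$B$-regular* if $w^0\le B$ and $1/B\le\mu_0\le B$. Every starting point is $B$-regular for some $B$. The letters $C$ and $\kappa$ denote large and small positive constants. They may depend on the data, the parameters and $B$, but never on the iteration, the accuracy or the mesh.

## 3 The Barrier Property

We say that $\psi_q$ is a *barrier* if it tends to infinity along every sequence in $\mathcal F_o$ for which $\delta\to0$ while $\mu$ stays away from zero. This is not automatic, because $x$ may grow where $s$ is small. The relevant condition is

$$\int 1/s_y=\infty\quad\text{for every }y\in\partial K. \tag{H}$$

**Proposition 3.1.** *a) If (H) holds, then $\psi_q$ is a barrier.*

*b) If $\int1/s_{\bar y}<\infty$ for some $\bar y\in\partial K$, then for each $\rho\in[1/2,1)$ there is a pair $(x,s_{\rho\bar y})\in\mathcal F_o$ with $\kappa\le xs_{\rho\bar y}\le C$. The constants do not depend on $\rho$.*

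**Proof:** a) By (1),

$$\min w\cdot\int 1/s\le 1+z^*/\mu. \tag{5}$$

By (H), Fatou's lemma and the compactness of $K$, we have $\int1/s\to\infty$ as $\delta\to0$. Hence $\min w\to0$.

b) Let $s=s_{\rho\bar y}\ge s_{\bar y}/2$, so that $\int1/s$ is bounded. Let $G=\int aa^T$, which is positive definite, and fix a positive continuous feasible $\hat x$. Put

$$x=\hat x+\eta\Big(1/s-a^TG^{-1}\int a/s\Big).$$

Then $\int ax=b$. For a small $\eta>0$ independent of $\rho$ we have $\eta|a^TG^{-1}\int a/s|\le\hat x$. Therefore $\eta\le xs\le2\hat xs+\eta$. □

Part b) shows that Tunçel's choice cannot be improved. When $\psi_q$ is not a barrier, neither is any function of $xs$ that is bounded on the sets $\{\kappa\le xs\le C\}$.

Under (H) the central path exists. Indeed, the derivative of $\int\log s_y$ along each ray tends to $-\infty$ at $\partial K$, so $b^Ty+\mu\int\log s_y$ has an interior maximizer. The neighborhood reaches arbitrarily small gaps even without (H), so the failures below are not caused by a lack of points to move to.

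**Proposition 3.2.** *For every $\beta$, the set $\mathcal N$ contains points with arbitrarily small gap.*

**Proof:** Let $\epsilon>0$ and $\sigma=\beta/2$. The concave function

$$b^Ty+\epsilon(1-\sigma)\int\log s_y+\epsilon\sigma\log\min s_y$$

has an interior maximizer. At that point $b=\epsilon(1-\sigma)\int a/s+\epsilon\sigma\int(a/s)\,d\nu$ for some probability measure $\nu$. Approximate $\nu$ weakly by continuous probability densities $f_j$, and put

$$x_j=\epsilon(1-\sigma+\sigma f_j)/s+a^TG^{-1}e_j,$$

where $e_j\to0$ is chosen so that $\int ax_j=b$. Then $\int x_js\to\epsilon$ and $\liminf\min x_js\ge\epsilon(1-\sigma)>\ell\epsilon$. □

## 4 Analysis and Convergence Results

The neighborhood puts no upper bound on the products $xs$, but the search direction does.

**Lemma 4.1.** *a) Every step of the generic algorithm has $x^+\le Rx$ and $s^+\le Rs$.*

*b) Every run has $M_k\le\max\{M_0,\mu_0/\ell\}$. If $\mu_k\to0$, then $M_k\to0$.*

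*c) If $\bar\alpha<4\gamma$, Algorithms I–III keep $w^k\le W:=\max\{\max w^0,\ \ell^{-1}(\gamma-\bar\alpha/4)^{-2}\}$.*

**Proof:** By (3), $x^+/x+s^+/s=2-\alpha+\alpha\gamma/w\le R$, which gives a). The same identity and the arithmetic-geometric mean inequality give

$$\sqrt{M^+}\le(1-\alpha/2)\sqrt M+(\alpha/2)\sqrt{\mu/\ell}. \tag{6}$$

Since $\mu_k$ is non-increasing, the first claim in b) follows. If $\mu_k\to0$, then $\sum\alpha_k=\infty$. So (6) gives $\limsup M_k\le\mu_j/\ell$ for every $j$.

For c), let $\sigma=\gamma-\bar\alpha/4$. Since $\theta-(1-\alpha/2)^2\ge\alpha\sigma$, we have $\sqrt\theta\ge1-\alpha/2+\alpha\sigma/2$. If $M\le W\mu$, then (6) and $\ell^{-1/2}\le\sigma\sqrt W$ give $M^+\le\theta W\mu=W\mu^+$. □

The role of $1/n$ in the finite analysis is now played by

$$\Lambda(r):=\inf_{y\in\partial K}\lambda\{s_y\le r\}.$$

It is positive for $r>0$, because the $s_y$ are equicontinuous and $\lambda$ has full support.

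**Lemma 4.2.** *At every point of $\mathcal N$,*

$$\tfrac14\Lambda(\delta/2)V^2\le\int v^2\le\ell^{-2}. \tag{7}$$

**Proof:** By (3), $\int w(u^2+v^2)=\gamma^2\int1/w-2\gamma+1\le1/\ell$. This gives the second inequality.

Suppose $V>0$. The points $y\pm dy/V$ have the nonnegative slacks $s(1\pm v/V)$. One of these slacks has a zero, so the corresponding point is in $\partial K$. Wherever that slack is at most $\delta/2$, we have $|v|\ge V/2$. □

**Lemma 4.3.** *Let $\bar V\ge1$, and suppose that $V_j\le\bar V$ for $k\le j<k'$. For Algorithm I suppose also that $w^j\le W$. Then Algorithms I–III satisfy*

$$\mu_{k'}\le C\exp\big(-\kappa(k'-k)/\bar V^2\big)\,\mu_k,$$

*where $\kappa$ may depend on $W$.*

**Proof:** By (3), $|uv|\le Q:=R\bar V^2$. So Algorithm I has $\alpha\ge\min\{\bar\alpha,\beta\gamma/(WQ)\}$, and (4) proves the claim for it.

Next let $\alpha_*=\min\{\bar\alpha,\beta\gamma,q(1-\gamma)/8,1/2\}/Q$, and write $\omega=\min w\in[\ell,1]$. For $\alpha\le\alpha_*$, equation (4) gives

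$$\theta\omega^+\ge(1-\alpha-\alpha^2Q)\,\omega+\alpha\gamma .$$

Using $\omega\ge\ell$ we get $\omega^+\ge\ell$. The new point remains positive by continuity in $\alpha$, so Algorithm III has $\alpha\ge\alpha_*$.

Using $\omega\le1$ we get $\omega^+\ge\omega(1-2\alpha^2Q)$. Hence the step $\alpha_*$ changes $\psi_q$ by at most

$$-q(1-\gamma)\alpha_*+4\alpha_*^2Q\le-q(1-\gamma)\alpha_*/2.$$

Algorithm II does at least as well, and $0\le\psi_q-q\log\mu\le\log(1/\ell)$ on $\mathcal N$. □

Any $q>0$ will do here, whereas [Tu92] takes $q$ of order $n$.

**Theorem 4.1.** *a) Suppose (H) holds. Then for all $b,\beta,B$ and $\epsilon>0$, each of Algorithms I–III reaches $\mu\le\epsilon$ within a number of iterations that is bounded uniformly over $B$-regular starting points.*

*b) Suppose (H) fails. Then there are $b,\beta,B$ with the following property. For every $k$ there is a $B$-regular starting point from which no run of the generic algorithm has $\mu_k\le1/2$.*

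**Proof:** a) While $\mu\ge\epsilon$, inequality (5) bounds $\int1/s$, and so (H) bounds $\delta$ away from zero. Lemma 4.2 then bounds $V$, and Lemma 4.1 b) bounds $w$. Apply Lemma 4.3.

b) Take $\bar y$ as in Proposition 3.1 b) and a zero $t_0$ of $s_{\bar y}$, and let $b=-a(t_0)$. The pairs in that proposition are $B$-regular for suitable fixed $\beta$ and $B$. They have $s^0(t_0)=1-\rho$. Since $b^Ty=s_y(t_0)-1$, Lemma 4.1 a) gives

$$\mu_k\ge z^*-b^Ty^k\ge1-R^k(1-\rho).$$

Let $\rho\to1$. □

**Remark:** Part a) also holds for a line search on $\psi_q$ that ignores the neighborhood. While $\mu\ge\epsilon$, the decrease of $\psi_q$ keeps $\min w\ge\ell(\epsilon/B)^q$, and we can use this number in place of $\ell$.

### 4.1 Smooth Problems

A problem is *smooth of dimension $d$* if its data are $C^3$ functions on a finite disjoint union $T_\infty$ of tori $(\mathbb R/2\pi\mathbb Z)^d$, with the uniform measure.

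Its discretization $T_N$ consists of a translate of the lattice of spacing $h=2\pi/N$ in each torus, again with the uniform measure. This is an ordinary linear program with $n=\Theta(N^d)$ constraints. For $N=\infty$ we put $h=0$. We always take $N$ large enough that the feasible sets satisfy $K_N\subseteq2K_\infty$.

**Lemma 4.4.** *For $0<r\le1$ we have $\Lambda(r)\ge\kappa(\sqrt r+h)^d$.*

**Proof:** Let $y\in\partial K_N$ and $s_y(t_0)=0$ with $t_0\in T_N$. The second derivatives of $s_y$ are bounded, and $s_y\ge0$ at the grid neighbors of $t_0$. Hence $|\nabla s_y(t_0)|\le Ch$; for $N=\infty$ the gradient vanishes. It follows that $s_y(t)\le C|t-t_0|^2$ for $t\in T_N$. Finally, a ball of radius $\rho\le1$ about $t_0$ has measure at least $\kappa(\rho+h)^d$. □

Now consider a point of $\mathcal N$ with $\mu\le B$. If $\delta<1$, then $\hat y=y/(1-\delta)$ is a boundary point and $s\le\delta+s_{\hat y}$. By (5),

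$$\frac C\mu\ge\int\frac1s\ge\int_\delta^1\frac{\Lambda(r)}{(\delta+r)^2}\,dr\ge\kappa\int_\delta^1r^{d/2-2}\,dr .$$

The last two inequalities, taken at $\delta=0$, show that (H) holds when $d\le2$. The whole chain gives $\delta\ge\kappa\mu^2$ if $d=1$, and $\delta\ge e^{-C/\mu}$ if $d=2$. Therefore

$$\Lambda(\delta/2)\ge\kappa(\mu+h)\quad(d=1),\qquad \Lambda(\delta/2)\ge e^{-C/\mu}\quad(d=2). \tag{8}$$

By Lemmas 4.1–4.3, halving a gap $\mu$ takes $O(1/\mu)$ iterations in the first case and $e^{O(1/\mu)}$ in the second. Summing over the halvings yields:

**Theorem 4.2.** *Let the problem be smooth and let $\bar\alpha<4\gamma$. From a $B$-regular starting point, Algorithms I–III reach $\mu\le\epsilon$ in $O(1/\epsilon)$ iterations if $d=1$, and in $\exp(O(1/\epsilon))$ iterations if $d=2$. The constants are independent of $N\le\infty$.*

### 4.2 Changing the Description of the Feasible Region

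Condition (H) depends on the description $(T,\lambda,a)$ of $K$, so one may try to enforce it by grading the mesh or adding redundant constraints. With two or three variables this is always possible, however irregular $K$ is. With four or more it may be impossible. The parametrization in a) is Dudley's [Du74].

**Theorem 4.3.** *a) For $m=2,3$, every convex body in $\mathbb R^m$ has a description that satisfies (H) and the bounds of Theorem 4.2 with $d=m-1$.*

*b) For $m\ge4$, no description of the Euclidean unit ball satisfies (H).*

**Proof:** a) Place the origin in the interior of $K$. Let $T$ be a sphere with the polar body $K^\circ$ strictly inside it, and let $\lambda$ be uniform. Let $a(t)$ be the point of $K^\circ$ nearest to $t$. Then $a(T)=\partial K^\circ$, so this describes $K$.

Given $y\in\partial K$, choose $a_0\in K^\circ$ with $a_0^Ty=1$, and let $t_0=a_0+\sigma y\in T$ with $\sigma>0$. Then $\sigma\ge\kappa$. For $t\in T$ put $e=a_0-a(t)$. Since $(t-a(t))^Te\le0$,

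$$\sigma s_y(t)=(t_0-a_0)^Te\le(t_0-t)^Te-|e|^2\le|t-t_0|^2/4.$$

So $\Lambda(r)\ge\kappa r^{(m-1)/2}$. This is all that the proof of Theorem 4.2 needs.

b) Normalize at the center, so that $|a|\le1$. For $|y|=1$ we have $s_y\ge|y-a|^2/2$. The integral of $|y-a|^{-2}$ over the unit sphere is bounded uniformly in $a$, because $m-1\ge3$. By Fubini's theorem, $\int1/s_y<\infty$ for almost every $y\in\partial K$. □

## 5 Non-Degeneracy

A smooth problem is *non-degenerate* if there is $y^*\in K_\infty$ whose slack $s^*$ has finitely many zeros $t_i^*$, and the following standard conditions hold (compare [HK93]).

- **(N1)** The Hessian of $s^*$ is positive definite at each $t_i^*$.
- **(N2)** The vectors $a(t_i^*)$ are linearly independent, and $b=\sum\xi_ia(t_i^*)$ with all $\xi_i>0$.
- **(N3)** The values and first partial derivatives of $a$ at the $t_i^*$ span $\mathbb R^m$.

Then $b^T(y^*-y)=\sum\xi_is_y(t_i^*)$, so $y^*$ is optimal. It is the only optimal solution, by (N3). Powell's example, $a(t)=(\sin t,\cos t)$, is non-degenerate for every $b$.

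**Theorem 5.1.** *Let the problem be smooth and non-degenerate. In a) and b), run any of Algorithms I–III with $\bar\alpha<4\gamma$ from a $B$-regular starting point.*

*a) If $d=1$, then $\mu_k\le Ce^{-\kappa k}$, with constants independent of $N\le\infty$.*

*b) If $d=2$ and $N=\infty$, then $\kappa/k\le\mu_k\le C/\log k$ for $k\ge2$.*

*c) If $d\ge3$ and $N=\infty$, then no run of the generic algorithm has $\mu_k\to0$.*

We begin by locating the primal mass. Put $r:=\mu+h$, and consider any sequence of pairs with $r\to0$. The limit points of $y$ lie in $K_\infty$, and $b^Ty\ge b^Ty^*-\mu$. Hence $y\to y^*$. Also $\int xs^*=\mu+b^T(y-y^*)\to0$. By (N2), the measures $x\lambda$ converge weakly to the measure with mass $\xi_i$ at each $t_i^*$.

Together with (N1), this shows that there are $r_0,\sigma>0$ with the following property. If $r\le r_0$, there are disjoint balls $U_i$ of radius $\sigma$, with centers $t_i$ close to $t_i^*$, such that

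$$\nabla s(t_i)=0,\qquad \kappa I\preceq\nabla^2s\preceq CI\ \text{ on }U_i,\qquad s\ge\kappa\ \text{ off }\bigcup U_i,\qquad\int_{U_i}x\ge\kappa. \tag{9}$$

Here $s=s_y$ is regarded as a function on $T_\infty$. Let $\tau(t)=|t-t_i|$ on $U_i$, and let $\tau=\sigma$ elsewhere. We shrink $r_0$ when necessary.

**Proof of b) and c):** For $N=\infty$ and $\mu\le r_0$, (9) gives

$$\kappa\le M\int_{U_1}(\delta+\kappa\tau^2)^{-1}.$$

For $d\ge3$ the integral is bounded, so $M\ge\kappa$. By Lemma 4.1 b), $\mu_k$ cannot tend to zero.

For $d=2$ we get $\kappa\le W\mu\log(2/\delta)$. On the other hand,

$$s^+/s=\theta\,(w^+/w)(x/x^+)\ge\gamma\ell/(WR),$$

so $\log(2/\delta_k)\le Ck$. This gives the lower bound in b). The upper bound is Theorem 4.2. □

For a) we must show that $V$ is bounded, while (7) and (8) give only $V^2\le C/r$. We first show that $v$ is concentrated near the points $t_i$.

**Lemma 5.1.** *Let $d=1$. At a point of $\mathcal N$ with $w\le W$ and $r\le r_0$,*

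$$|v|\le CV\frac r{r+\tau}\qquad\text{and}\qquad\Big|\int v\Big|\le CVr .$$

**Proof:** We claim that $|s(t_i)|\le Cr^2$. Positivity at the nearest point of $T_N$ gives $s(t_i)\ge-Ch^2$. If $s(t_i)>h^2$, then (9) gives

$$\kappa\le W\mu\int_{U_i}\big(s(t_i)+\kappa\tau^2\big)^{-1}\le C\mu\,s(t_i)^{-1/2}.$$

This proves the claim.

Assume $V>0$, and let $z=dy/V$ and $f=-a^Tz$. Then $v=Vf/s$, and $|f|\le s$ on $T_N$. Since $y+z\in K_N$, both $z$ and $f''$ are bounded.

Each of the intervals $[t_i-2r,t_i-r]$ and $[t_i+r,t_i+2r]$ contains a point of $T_N$, and $|f|\le Cr^2$ at those points. By the mean value theorem, $|f'(t_i)|\le Cr$ and $|f(t_i)|\le Cr^2$. Now (N3), which persists at the nearby points $t_i$, gives $|z|\le Cr$. So $|f|+|f''|\le Cr$ everywhere, and on $U_i$

$$f(t)=f'(t_i)(t-t_i)+O(r^2+r\tau^2).$$

Let $\tilde s=s(t_i)+\frac12s''(t_i)\tau^2$, so that $s=\tilde s+O(\tau^3)$ on $U_i$. Choose $C_1$ so that both $s$ and $\tilde s$ are at least $\kappa\tau^2$ on the part of $U_i$ where $\tau\ge C_1r$. On that part,

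$$\frac fs=\frac{f'(t_i)(t-t_i)}{\tilde s}+O\Big(\frac{r^2}{\tau^2}+r\Big). \tag{10}$$

Where $\tau<C_1r$ we have $|f/s|\le1$. Off $\bigcup U_i$ we have $|f/s|\le Cr$. The first assertion follows.

These last two regions, and the error term in (10), contribute $O(r)$ to $\int f/s$. The main term in (10) is odd about $t_i$, so its Lebesgue integral over $C_1r\le\tau\le\sigma$ vanishes. It is bounded by $C$ and its derivative is $O(r/\tau^2)$, so its total variation is at most $C$. Its integral over $T_N$ is therefore $O(h)$. □

**Proof of a):** Let $p=2/\gamma$ and

$$Z:=r^{-1/p}\|w-1\|_p.$$

We bound $V$ in terms of $Z$, and then show that centering keeps $Z$ bounded.

Suppose $r\le r_0$. By (7), (8), (3) and Lemma 5.1,

$$\kappa rV^2\le\int wv^2=(\gamma-1)\int v+\int(1-w)v\le CVr\Big(1+\int\frac{|w-1|}{r+\tau}\Big).$$

Split the last integral at $\tau=Dr$, where $D\ge1$. The inner part is at most $CW\log(1+D)$. By Hölder's inequality, the outer part is at most

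$$C\|w-1\|_p(Dr)^{-1/p}=CZD^{-1/p}.$$

Both estimates hold on $T_N$, because $h\le r$. Taking $D=(1+Z)^p$ gives

$$V\le C\log(2+Z). \tag{11}$$

Next, (4) can be written as

$$\theta(w^+-1)=(1-\alpha)(w-1)+\alpha^2wuv.$$

Lemma 4.1 gives $|\alpha u|\le R$ and $w\le W$. Lemma 5.1 gives $\|v\|_p\le CVr^{1/p}$. Since $r^+\ge\theta r$,

$$Z^+\le\theta^{-1-1/p}\big[(1-\alpha)Z+C\alpha V\big].$$

By Bernoulli's inequality and the choice of $p$, we have $\theta^{1+1/p}\ge1-\alpha+\alpha\gamma/2$. Using (11),

$$Z^+\le(1-\alpha\gamma/2)Z+C\alpha\log(2+Z)\le(1-\alpha\gamma/4)Z+C'\alpha .$$

So $Z$ never exceeds the larger of $4C'/\gamma$ and its value at the first iterate with $r\le r_0$. That iterate has $r\ge\min\{1/B,\gamma r_0\}$, so its value of $Z$ is at most $C$.

By (11), $V\le C$ whenever $r\le r_0$. When $r>r_0$, the same bound follows from (7) and (8). Lemma 4.3 completes the proof. □

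### 5.1 Implementation on an Interval

In applications the index set is often a finite union of copies of $[-1,1]$, and then the placement of the nodes matters. Assume $C^3$ data, and define non-degeneracy as before with two changes at an endpoint zero of $s^*$. There (N1) is replaced by $(s^*)'\ne0$, and the derivative of $a$ is omitted from (N3).

**Corollary 5.1.** *Run any of Algorithms I–III, with $\bar\alpha<4\gamma$, on a non-degenerate problem of this kind.*

*a) With the Chebyshev nodes $\cos\frac{(2j-1)\pi}{2n}$, $1\le j\le n$, in each interval and a $B$-regular start, $\mu_k\le Ce^{-\kappa k}$ uniformly for large $n$.*

*b) With Lebesgue measure, the limit of equally spaced nodes, suppose that $s^*$ vanishes at an endpoint. Then $\mu_k\ge\kappa/k$ for $k\ge1$, where $\kappa$ depends on the start.*

**Proof:** a) The substitution $t=\cos\phi$ gives a smooth problem on circles, with $N=2n$ and with iterates that are even in $\phi$. It satisfies (N1) and (N3). Interior zeros now occur in mirror pairs, so the independence in (N2) fails. But independence was used only to obtain $\int_{U_i}x\ge\kappa$. That bound follows from (N2) on the interval, because mirror arcs carry equal mass.

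b) For small $\mu$, a fixed neighborhood of the endpoint carries primal mass at least $\kappa$. On it $s\ge\delta+\kappa\tau$, where $\tau$ is the distance to the endpoint. So $\kappa\le W\mu\log(2/\delta)$, and we conclude as in Theorem 5.1 b). □

## 6 Lower Bounds

We add a half-plane to Powell's disc. Take two $d$-tori, each of measure $1/2$, with $N=\infty$ and $\eta\ge0$. We maximize $y_2$, and the slacks on the two tori are

$$s=1-y_1\sin t_1-y_2\cos t_1+\sum_{i=2}^d(1-\cos t_i)\qquad\text{and}\qquad s=\eta+y_1 .$$

The optimal solution is $(0,1)$, and the problem is non-degenerate if $\eta>0$.

The second family pushes the iterates sideways, as the repeated constraints of [DNT08] do. The iterates must then slide back along the circle. In the spirit of [TY96], we bound the progress that one step can make.

**Theorem 6.1.** *Fix $\beta$ and $W\ge1/\ell$. In a) and b), start in $\mathcal N$ with $w^0\le W$ and a sufficiently small gap $\mu_0$. Let $k$ be the first index with $\mu_k\le\ell\mu_0/16$.*

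*a) If $d=1$ and $\eta=0$, every run of the generic algorithm has $k\ge\kappa\mu_0^{-1/2}$. Algorithm I has $k\ge\kappa/\mu_0$.*

*b) If $d=2$ and $\eta>0$ is small enough in terms of $\beta$ and $W$, every run of the generic algorithm has $k\ge e^{\kappa/\mu_0}$.*

*c) Let $d\ge3$ and $\bar\alpha<4\gamma$. For all small $\eta>0$ there is a starting point from which the dual iterates of Algorithms I–III converge to a non-optimal point.*

**Proof:** Consider a pair in $\mathcal N$ with $y_2\ge1/2$, and write $y=\rho(\sin\phi,\cos\phi)$. Let $\int_1$ and $\int_2$ denote integrals over the two tori. On the first torus $s\ge1-\rho+\kappa\tau^2$, where $\tau$ is the distance to $(\phi,0,\dots,0)$.

Put $E=\rho\int_1x\sin(t_1-\phi)$ and $\chi=\int_2xs\in[\ell\mu/2,\mu]$. The inner product of $\int ax=b$ with $(y_2,-y_1)$ gives $y_2\int_2x=y_1+E$. Therefore

$$(y_1+E)(y_1+\eta)=y_2\chi. \tag{12}$$

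The second component of $\int ax=b$ gives

$$1\le\int_1x\le M\int_1(1-\rho+\kappa\tau^2)^{-1}. \tag{13}$$

For $d\ge2$, the bound $x\le M/(\kappa\tau^2)$ gives $|E|\le C_2M$, where $C_2$ depends only on $d$. For $d=1$ and small $M$, we split the integral at $\tau=M$ and use $\int_1x\le y_2+\mu\le2$. This gives $|E|\le CM\log(1/M)$.

*Parts a) and b).* All iterates have $y_2\ge1-\mu_0\ge1/2$. By Lemma 4.1 b), they also have $M\le W\mu_0$.

We first bound the distance to be covered. Let $Y(\zeta)$ be the positive root of $Y(Y+\eta)=\zeta$. Both factors on the left of (12) are positive, so

$$|y_1-Y(y_2\chi)|\le|E|.$$

Also $Y(\zeta/4)\le Y(\zeta)/2$. We have $y_2\chi\ge\ell\mu_0/4$ at the start, and $y_2\chi\le\ell\mu_0/16$ at iteration $k$. With $Y_0=Y(\ell\mu_0/4)$, it follows that

$$y_1^0-y_1^k\ge Y_0/2-2\max|E|.$$

In case a), $Y_0=\sqrt{\ell\mu_0}/2$. In case b), $Y_0\ge\ell\mu_0/(8\eta)$ for small $\mu_0$, and we take $\eta\le\ell/(64C_2W)$. In both cases $y_1^0-y_1^k\ge Y_0/4$.

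Next we bound a single step. By (13), $1-\rho\le\varepsilon^2$, where $\varepsilon=C\mu_0$ in case a) and $\varepsilon=e^{-\kappa/\mu_0}$ in case b). Let $y'\in K$ satisfy $s_{y'}\le Rs_y$. Evaluating at $\tau=0$ gives $1-y^Ty'/\rho\le R\varepsilon^2$. Since $|y'|\le1$, we get $|y'-y/\rho|^2\le2R\varepsilon^2$, and so $|y'-y|\le C\varepsilon$.

By Lemma 4.1 a), this applies to $y'=y^+$. Hence $k\ge\kappa Y_0/\varepsilon$, which proves the claims for the generic algorithm.

It also applies to $y'=y+dy/V$, so $|y^+-y|\le C\varepsilon\alpha V$. If $V\ge2/\ell$, then (3) gives $-wuv\ge\ell V^2/2$ at a point where $|v|=V$. So Algorithm I always has $\alpha V^2\le C$. In case a) this yields

$$\kappa\mu_0^{-1/2}\le\sum_{j<k}\sqrt{\alpha_j}\le\Big(k\sum_{j<k}\alpha_j\Big)^{1/2}.$$

By (4), $\sum_{j<k}\alpha_j\le1+\log(16/\ell)/(1-\gamma)$. Hence $k\ge\kappa/\mu_0$.

*Part c).* By Proposition 3.2, the problem with $\eta=0$ has a point in $\mathcal N_\infty^-(\beta/2)$. The same $(x,y)$ gives a point of $\mathcal N$ for all small $\eta$. By Lemma 4.1 c), its iterates have $w\le W'$, with $W'$ independent of $\eta$.

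Suppose that an iterate has $y_2\ge1/2$ and $y_1\le\eta$. Since $d\ge3$, (13) gives $\mu\ge\kappa/W'$, where $\kappa$ depends only on $d$. Then (12) gives

$$\eta\ge y_1\ge\mu\big(\ell/(8\eta)-C_2W'\big),$$

which is impossible for small $\eta$. So every iterate has $y_2\le\sqrt{1-\eta^2}$.

The gap therefore stays away from zero, and $\sum\alpha_k<\infty$. By (7) the directions $dy$ are bounded. Hence $y^k$ converges, and its limit is not optimal. □

**Remark:** Let $d\le2$ and $\bar\alpha<4\gamma$, and start Algorithms I–III at the central point with $\mu=1$. They keep $w\le W$ and $\mu^+\ge\gamma\mu$. We can therefore apply the theorem from the first iterate with $\mu\le16\epsilon/(\ell\gamma)$. This shows that Theorem 4.2 is sharp for Algorithm I when $d=1$. When $d=2$ it is sharp for all three algorithms, up to the constant in the exponent.

## 7 Conclusion

Tunçel's potential function does cure Powell's example. With steps capped below $4\gamma$, the wide-neighborhood algorithms solve it, and every smooth non-degenerate problem with a one-dimensional periodic index set, at a linear rate that does not depend on the mesh. The cure has an exact range, given by (H). Dimension two is its edge, and in dimension three Powell's phenomenon returns.

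Two questions remain. We do not know whether Theorem 5.1 a) needs the assumption $\bar\alpha<4\gamma$. For Algorithms II and III on degenerate problems with $d=1$, we have only placed the worst case between $\epsilon^{-1/2}$ and $\epsilon^{-1}$.

## References

[BL93] J.M. Borwein and A.S. Lewis, Partially-Finite Programming in $L_1$ and the Existence of Maximum Entropy Estimates, *SIAM Journal on Optimization* 3, pp. 248-267.

[DNT08] A. Deza, E. Nematollahi, and T. Terlaky, How Good Are Interior Point Methods? Klee-Minty Cubes Tighten Iteration-Complexity Bounds, *Mathematical Programming* 113, pp. 1-14.

[Du74] R.M. Dudley, Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory* 10, pp. 227-236.

[HK93] R. Hettich and K.O. Kortanek, Semi-Infinite Programming: Theory, Methods, and Applications, *SIAM Review* 35, pp. 380-429.

[KMY89] M. Kojima, S. Mizuno, and A. Yoshise, A Primal-Dual Interior Point Algorithm for Linear Programming, in: N. Megiddo, ed., *Progress in Mathematical Programming*, Springer-Verlag, pp. 29-47.

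[LM82] S.W. Lang and J.H. McClellan, Multidimensional MEM Spectral Estimation, *IEEE Transactions on Acoustics, Speech, and Signal Processing* 30, pp. 880-887.

[LS19] Y.T. Lee and A. Sidford, Solving Linear Programs with Sqrt(rank) Linear System Solves, arXiv:1910.08033.

[MTY93] S. Mizuno, M.J. Todd, and Y. Ye, On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming, *Mathematics of Operations Research* 18, pp. 964-981.

[Po90] M.J.D. Powell, Karmarkar's Algorithm: A View from Nonlinear Programming, *IMA Bulletin* 26, pp. 165-181.

[Po93] M.J.D. Powell, On the Number of Iterations of Karmarkar's Algorithm for Linear Programming, *Mathematical Programming* 62, pp. 153-197.

[RKL16] A. Ringh, J. Karlsson, and A. Lindquist, Multidimensional Rational Covariance Extension with Applications to Spectral Estimation and Image Compression, arXiv:1507.01430.

[Sc09] A. Schiela, Barrier Methods for Optimal Control Problems with State Constraints, *SIAM Journal on Optimization* 20, pp. 1002-1031.

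[To94] M.J. Todd, Interior-Point Algorithms for Semi-Infinite Programming, *Mathematical Programming* 65, pp. 217-245.

[TY96] M.J. Todd and Y. Ye, A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms, *Annals of Operations Research* 62, pp. 233-252.

[Tu92] L. Tunçel, On the Convergence of Primal-Dual Interior Point Methods with Wide Neighborhoods, *Technical Report 1003*, School of OR and IE, Cornell University.

[TT96] L. Tunçel and M.J. Todd, Asymptotic Behavior of Interior-Point Methods: A View from Semi-Infinite Programming, *Mathematics of Operations Research* 21, pp. 354-381.

[UU09] M. Ulbrich and S. Ulbrich, Primal-Dual Interior-Point Methods for PDE-Constrained Optimization, *Mathematical Programming* 117, pp. 435-485.

[Va96] P.M. Vaidya, A New Algorithm for Minimizing Convex Functions over Convex Sets, *Mathematical Programming* 73, pp. 291-341.
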